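# Wrong by an Integer, Efficient Modulo One: Whittle Estimation with Superfluous Lags

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hassler and Pohle (2019) report enormous errors for the Whittle estimator of the memory parameter $d$ when a fractional autoregression has more lags than needed. We ask what this estimator converges to. With finitely many superfluous lags it converges in distribution to $d$ minus a random integer, whose law we determine. One superfluous lag fitted to white noise yields the limit $-1$ with probability $\tanh(\pi/2)\approx0.917$. If the lag length $p$ grows, as for the global semiparametric Whittle estimator, the estimate diverges to $-\infty$. Modulo one, however, it is $\sqrt T$-consistent and as efficient as if the true order were known. AIC does not prevent the divergence. For BIC we find a sharp threshold at the maximal lag length $\log T$.

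## 1 Introduction

A common way to estimate the order $d$ of a fractionally integrated [FI] series is to model its short memory by an autoregression [AR] of order $p$ and to minimize Whittle's criterion. A generous choice of $p$ is usually thought to cost only variance.

The simulations of Hassler and Pohle (2019, Table 1) suggest otherwise. For fractional noise with $d=0.4$ and sample size $T=60$, the mean squared error is 0.02 for $p=0$, 0.43 for $p=1$ and 4.38 for $p=3$. It is 10.97 for the global semiparametric Whittle [GSW] estimator, which uses $p=\lfloor\log T\rfloor$, and 11.47 after order selection by AIC. The authors attribute this to misspecification. Yet all of these models contain the true one. What distinguishes their experiment is that they deliberately leave the search for $d$ unrestricted. What does the Whittle estimator estimate in that case?

Existing theory does not say. Fox and Taqqu (1986) and Velasco and Robinson (2000) work on parameter sets where the model is identified. Bhansali, Giraitis and Kokoszka (2006) let $p$ grow and obtain the approximate variance $p/T$, but search only in a window around a preliminary estimate. Order selection is studied by Beran, Bhansali and Ocker (1998) and Huang et al. (2022) for time domain criteria, and by Cai (2026) after preliminary filtering.

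It is known that superfluous lags endanger identification, since a unit AR root can replace one order of integration. Tschernig, Weber and Weigand (2013) and Carlini and Santucci de Magistris (2019) analyze such problems in fractional vector autoregressions. This is the closest earlier work. We know of no result that determines which of the equivalent representations the Whittle estimator selects.

Our first contribution is to show that the criterion is not neutral between them: it rewards $k$ spurious unit roots by about $k^2$. We derive the resulting limit law. Our second contribution concerns growing $p$. The reward is then so strong that every superfluous lag becomes a unit root, and no true lag does. The estimate diverges, but its fractional part has variance of order $1/T$ instead of $p/T$. Our third contribution is a sharp threshold for information criteria.

Section 2 introduces the model and the mechanism. Sections 3 to 5 contain the three contributions, and Section 6 concludes. All proofs are in the Appendix.

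## 2 Overfitting a fractional autoregression

We observe the type II process
$$y_t=\mu+\Delta_+^{-d}x_t=\mu+\sum_{i=0}^{t-1}\psi_ix_{t-i},\qquad t=1,\dots,T,$$
where $(1-z)^{-d}=\sum_i\psi_iz^i$. Let $\mathcal A_p$ be the set of real polynomials $a$ of degree at most $p$ with $a(0)=1$.

**Assumption 1** *We have $0\le d<3/4$. The input is stationary with $a_0(L)x_t=b_0(L)\varepsilon_t$, where the $\varepsilon_t$ are iid $N(0,\sigma^2)$. The real polynomials $a_0,b_0$ equal one at zero and have no zeros in $|z|\le1$, and $a_0$ has exact degree $p_0$. Except in Proposition 4, $b_0=1$.*

**Assumption 2** *All fitted lag lengths are at most $P=P_T$, where $\log P=o(\log T)$.*

Both assumptions are maintained throughout. Put $\lambda_j=2\pi j/T$, $z_j=e^{\mathrm i\lambda_j}$ and $I_j=T^{-1}|\sum_ty_tz_j^t|^2$. We use the usual discrete Whittle criterion
$$Q(\delta,a)=\sum_{j=1}^{T-1}I_j\,|1-z_j|^{2\delta}\,|a(z_j)|^2,\tag{1}$$
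which does not depend on $\mu$. The estimator $\hat d_p$ is the first component of a global minimizer over $\mathcal D\times\mathcal A_p$. Here $\mathcal D$ is a fixed closed interval that contains $d$ and has no endpoint in $d+\mathbb Z$. Unless stated otherwise, $\mathcal D=\mathbb R$.

A minimizer exists with probability tending to one, by Lemma 4 below. For given $\delta$ the optimal $a$ solves Yule–Walker equations, so it has no zeros in $|z|\le1$. Imposing stationarity on the AR part therefore changes nothing.

With $q=p-p_0$ superfluous lags, the pairs $(d-k,\,(1-z)^ka_0)$, $k=0,\dots,q$, all give the same value of $Q$. They differ in what can be gained by moving slightly away from them. For a flat periodogram the gain can be computed exactly.

**Proposition 1** *For $1\le k\le T-2$,*
$$\min_{a\in\mathcal A_k}\sum_{j=1}^{T-1}\frac{|a(z_j)|^2}{|1-z_j|^{2k}}=T\prod_{i=0}^k\frac{T-1-i}{T+i}=T-1-k(k+2)+O(k^4/T).$$

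*Proof.* See Appendix.

The true filter gives $T-1$. So the $k$-th spurious unit root earns about $2k+1$, whereas an ordinary superfluous lag earns a $\chi^2_1$ variable. For $T=60$ and $k=4$ the criterion falls by a third.

The reason is that (1) treats the sample as circular; see Subba Rao and Yang (2021) on this feature of Whittle's approximation. The coefficients of $a(z)/(1-z)^k$ need not die out. They wrap around the sample, so the "past" used to predict an observation includes that observation and its successors.

## 3 Fitting a few superfluous lags

For real data the gains are random and depend on the lowest periodogram ordinates. Under long memory these are not asymptotically iid exponential (Hurvich and Beltrao, 1993). With a standard Brownian motion $W$, their normalized limits are
$$J_j^*=\Big|\int_0^1f_j\,dW\Big|^2,\qquad f_j(u)=\frac{(2\pi j)^d}{\Gamma(d)}\int_u^1(s-u)^{d-1}e^{2\pi\mathrm ijs}\,ds .$$
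For $d=0$ read $f_j(u)=e^{2\pi\mathrm iju}$. Define
$$H_n=\min_V\sum_{j\ne0}J^*_{|j|}\,V\Big(\frac1{\pi j}\Big)^2,\qquad \gamma_1=\frac1{H_1},\qquad \gamma_n\gamma_{n+1}=\frac{H_n}{H_{n+1}},$$
where $V$ runs over monic real polynomials of degree $n\geq1$ with $V(0)=0$. Let $Z_1,Z_2,\dots$ be iid $N(0,1)$ and independent of $W$, and put
$$K_m=\arg\max_{0\le k\le m}\ \sum_{n=1}^k(\gamma_n-Z_n^2).$$

**Proposition 2** *Let $p\ge p_0$, and suppose that $m=\max\{k\in\{0,\dots,p-p_0\}:d-k\in\mathcal D\}$ does not depend on $T$. Then*
$$\hat d_p\ \Rightarrow\ d-K_m .$$
*The estimator is consistent if and only if $m=0$. Moreover,*
$$\Pr(K_m=0)\le\Pr\big(\chi_m^2\ge2\pi\lfloor m/2\rfloor\big),$$
*and $\Pr(K_1=1)=\tanh(\pi/2)$ when $d=0$.*

*Proof.* See Appendix.

The law of $K_m$ does not depend on the short memory parameters. The limiting probability of finding the true mode is at most 4.4 percent for $m=2$ and at most 1.4 percent for $m=4$.

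As soon as there is one superfluous lag, consistency holds exactly when the search interval excludes $d-1$. The customary restriction $\delta\ge-1/2$ achieves this for $d=0.4$, but not for $d=0.7$.

## 4 Letting the lag length grow

Let $\ell(z)=-\log(1-z)$, and let $|f|_2$ be the Euclidean norm of the Taylor coefficients of $f$. Put
$$\mathcal B_r=\{b/a_0:\ b\text{ a real polynomial},\ \deg b\le r,\ b(0)=0\},\qquad \varsigma^2=\min_{B\in\mathcal B_{p_0}}|\ell-B|_2^2 .$$
Then $\varsigma^{-2}$ is the efficient asymptotic variance for $d$ when $p_0$ is known (Dahlhaus, 1989). It equals $6/\pi^2$ for $p_0=0$.

**Proposition 3** *If $p\to\infty$, then*
$$\sqrt T\,\big(\hat d_p+(p-p_0)-d\big)=\sqrt T\,(\hat d_{p_0}-d)+o_p(1)\ \Rightarrow\ N(0,\varsigma^{-2}).$$

*Proof.* See Appendix.

Thus the unrestricted GSW estimator behaves like $-\log T$. Its error is nevertheless easy to remove. Take any consistent pilot $\tilde d$, such as a local Whittle estimate, and let $\hat q$ be the integer nearest to $\tilde d-\hat d_p$. Then $p-\hat q=p_0$ with probability tending to one, and $\hat d_p+\hat q$ is efficient. No order selection step is needed. Using the pilot after the optimization gives the variance $\varsigma^{-2}/T$, whereas using it to define a search window gives $p/T$.

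The divergence does not require a finite AR order.

**Proposition 4** *Allow any $b_0$ as in Assumption 1. There is a constant $A_0$, depending only on $a_0$ and $b_0$, such that $p\ge A_0\log T$ implies $\Pr(\hat d_p\le-p/3)\to1$ and $\operatorname{dist}(\hat d_p-d,\mathbb Z)\to0$ in probability.*

*Proof.* See Appendix.

## 5 Selecting the lag length

Let $Q_p=\inf_{\mathbb R\times\mathcal A_p}Q$, and let $\hat p$ minimize $T\log Q_p+C_Tp$ over $0\le p\le P$. AIC has $C_T=2$ and BIC has $C_T=\log T$.

**Proposition 5** *Let $P\to\infty$ and $0\le C_T\le T^{1/4}$.*

*(a) If $C_T$ is bounded, then $\Pr(\hat p=P)\to1$, so Proposition 3 applies to $\hat d_{\hat p}$.*

*(b) If $\limsup C_T/P<1$, then $\hat p/P\to1$ and $\hat d_{\hat p}/P\to-1$ in probability.*

*(c) If $\liminf C_T/P>1$, then $\Pr(\hat p=p_0)\to1$, and $\hat d_{\hat p}$ is efficient.*

*Proof.* See Appendix.

By part (a), the GSW estimator and the Whittle estimator with AIC coincide with probability tending to one. This fits the similar errors that Hassler and Pohle find for them. With $P=\lfloor c\log T\rfloor$, BIC is consistent for $c<1$ and diverges for $c>1$.

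## 6 Concluding remarks

Superfluous lags shift the global minimizer of the Whittle criterion by an integer. When there are many of them, this integer counts them exactly, and the fractional part of the estimate is efficient.

Hassler and Pohle print neither their criterion nor their optimizer, so we do not claim to reproduce their tables. Their errors at $T=60$ have the size that integer shifts produce. Their errors at large $T$ are small, which by Proposition 2 cannot persist for the global minimizer of (1). A plausible explanation is a numerical search that stays in its starting basin.

Our results are pointwise in the parameters and assume Gaussian innovations. They do not cover the boundary case $C_T/P\to1$, time domain likelihoods, or the variant of (1) that retains the sum of log spectral densities.

## Appendix

Without loss of generality $\sigma=1$ and $P\ge\max(2,p_0)$. Sums over $j$ run from $1$ to $T-1$, and $\bar\jmath=\min(j,T-j)$. Constants $C$ may depend on the model and on the number $A$ introduced below.

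We write $X\prec Y$, or $X=O_\prec(Y)$, if for every $\eta>0$ the bound $|X|\le T^\eta Y$ holds with probability tending to one, simultaneously for all parameter values considered. Powers of $P$ and of $\log T$ are $\prec1$.

We use three classical inequalities (see Borwein and Erdélyi, 1995). If a complex polynomial $V$ of degree at most $n$ satisfies $|V|\le1$ on $[-1,1]$, then:

- $|V'|\le n^2$ on $[-1,1]$ (Markov);
- $|V'(u)|\le n/\sqrt{1-u^2}$ on $(-1,1)$ (Bernstein);
- $|V(u)|\le\max_\pm|u\pm\sqrt{u^2-1}|^n$ for complex $u$ (Bernstein–Walsh).

Let $\mathcal R_k=\{b/(1-z)^k: b\text{ real},\ \deg b\le k,\ b(0)=0\}$, so that $\{a/(1-z)^k:a\in\mathcal A_k\}=1+\mathcal R_k$. Substitute $\mathrm iw=(1+z)/(1-z)$. Then $\mathcal R_k$ consists of the real polynomials in $\mathrm iw$ of degree at most $k$ that vanish at $w=-\mathrm i$. The node $z_j$ becomes $w_j=\cot(\pi j/T)$, and $R_j$ denotes the value of $R$ there.

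### Proof of Proposition 1

Let $\Phi(z)=\sum_{t=0}^{T-1}\phi_tz^t$ be real and divisible by $(1-z)^{k+1}$. For $g$ in the span of $1$ and $\mathcal R_k$, the product $g\Phi$ is a polynomial of degree below $T$ that vanishes at $1$. Hence
$$\sum_jg(z_j)\Phi(z_j)=Tg(0)\phi_0,\qquad\text{and}\qquad\sum_j|\Phi(z_j)|^2=T\sum_t\phi_t^2 .$$
The vectors $(\overline{\Phi(z_j)})_j$ are therefore orthogonal to $\mathcal R_k$. They span $T-k-1$ dimensions, so they fill its orthogonal complement in the real $(T-1)$-dimensional space of conjugate-symmetric vectors. The minimum thus equals $T\max\phi_0^2/\sum_t\phi_t^2$.

Divisibility means that $(\phi_t)$ is orthogonal to all polynomials of degree at most $k$ on $\{0,\dots,T-1\}$. So the maximum is $1-\sum_{n\le k}t_n(0)^2$, with the orthonormal discrete Chebyshev polynomials $t_n$. By Szegő (1975, Section 2.8),
$$t_n(0)^2=\frac{2n+1}{T+n}\prod_{i=0}^{n-1}\frac{T-1-i}{T+i}.$$
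The sum telescopes to the stated product. The expansion follows by writing its factors as $1-(2i+1)/(T+i)$. ∎

### The periodogram

Put $c(z)=b_0(z)/a_0(z)=\sum_ic_iz^i$ and
$$U_j=\frac{(1-z_j)^d}{c(z_j)\sqrt T}\sum_{t=1}^Ty_tz_j^t,\qquad e_j=\frac1{\sqrt T}\sum_{t=1}^T\varepsilon_tz_j^t,\qquad D_j=U_j-e_j,\qquad J_j=|U_j|^2 .$$

**Lemma 1** *Let $\kappa=\min(3/2-2d,\,1/4)$.*

*(a) $E|D_j|^2+|ED_j\bar e_j|\le C\bar\jmath^{\,-1/2-\kappa}$.*

*(b) For nonrandom real $\xi_j$,*
$$E\Big[\sum_j\xi_j(J_j-|e_j|^2)\Big]^2\le C\sum_j\xi_j^2\,\bar\jmath^{\,-\kappa},\qquad E\Big[\sum_j\xi_j(J_j-1)\Big]^2\le C\sum_j\xi_j^2 .$$

*(c) For fixed $j$, $U_j-e^{-\mathrm i\pi d/2}T^{-1/2}\sum_tf_j(t/T)\varepsilon_t\to0$ in mean square. Hence $J_j\Rightarrow J_j^*$, jointly in $j$.*

*Proof.* (a) Let $j\le T/2$, $z=z_j$, $\lambda=\lambda_j$ and $\tau_n=\sum_{l\ge1}\psi_{n+l}z^l$. As in Phillips (1999),
$$c(z)D_j=\Big[T^{-1/2}\sum_{t=1}^Tx_tz^t-c(z)e_j\Big]-(1-z)^dT^{-1/2}\sum_{n=0}^{T-1}\tau_nx_{T-n}.$$
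The bracket is a linear form in the innovations whose absolute coefficients sum to at most $2T^{-1/2}\sum_ii|c_i|$. Its variance and its covariance with $e_j$ are $O(1/T)$.

The second term vanishes for $d=0$. For $d>0$, both $\psi_i$ and $\psi_i-\psi_{i+1}$ decrease, and they are of order $i^{d-1}$ and $i^{d-2}$. Summation by parts gives
$$|\tau_n|\le C\lambda^{-d}\min\{1,((n+1)\lambda)^{d-1}\},\qquad|\tau_n-\tau_{n+1}|\le C(n+1)^{d-2}/\lambda .$$
Since $x_t$ has a bounded spectral density, the second term has variance at most $CT^{-1}\sum_{n=1}^T(n\lambda)^{-1/2-\kappa}\le Cj^{-1/2-\kappa}$.

Next, $Ex_{T-n}\bar e_j=T^{-1/2}z^n\big(c(z)-\sum_{i\ge T-n}c_iz^i\big)$. Splitting at $n=1/\lambda$ and summing by parts gives $|\sum_{n<T}\tau_nz^n|\le C\lambda^{-1-d}$. So the covariance of the second term with $e_j$ is $O(1/(T\lambda)+1/T)=O(1/j)$.

(b) Write $J_j-|e_j|^2=2\operatorname{Re}D_j\bar e_j+|D_j|^2$. Consider the mean of $\sum\xi_jD_j\bar e_j$ and the $L^2$ norm of $\sum\xi_j|D_j|^2$. Both are at most $C\sum|\xi_j|\bar\jmath^{\,-1/2-\kappa}$, and Cauchy–Schwarz gives the required bound.

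The $e_j$ are orthonormal, so the matrix of the Gaussian quadratic form $\sum\xi_jD_j\bar e_j$ has squared Frobenius norm $\sum\xi_j^2E|D_j|^2$. Its variance is at most twice this. The second inequality follows because the $|e_j|^2$, $j\le T/2$, are independent with mean one and bounded variance.

(c) The coefficient of $x_t$ in $\sqrt T\,c(z_j)U_j$ is $(1-z_j)^d\sum_{s=t}^T\psi_{s-t}z_j^s$. By Riemann approximation it equals $e^{-\mathrm i\pi d/2}f_j(t/T)+o(1)$, uniformly in $t$. As $f_j$ is continuous, $x_t$ may be replaced by $c(1)\varepsilon_t$. ∎

Let $\Omega$ be the event on which:

- (i) $J_j\ge1/(A\bar\jmath^{\,2})$ for all $j$;
- (ii) for every $j\in[A,T/2]$, some $j'\in[j-6\log j,\,j]$ has $J_{j'}\ge1/4$;
- (iii) $\sum_jJ_jw_j^2\le AT^2$.

Then $\liminf_T\Pr(\Omega)\to1$ as $A\to\infty$, for the following reasons.

For (i), Lemma 1(a) shows that $U_j$ has a uniformly bounded density in the plane for $j_0\le j<T/2$, with a constant $j_0$. So $\Pr(J_j\le t)\le Ct$ there, and we can sum over $j$. The indices $j<j_0$ are covered by Lemma 1(c). At $j=T/2$, $U_j$ is real Gaussian with variance tending to one. The same bounds give
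$$E[J_j^{-1}1_\Omega]\le C\log(j+1),\qquad j<T/2.\tag{2}$$

For (ii), the probability that $|e_{j'}|<1$ throughout the interval is $O(j^{-2})$. So is $\Pr(|D_j|>1/2)$, by the eighth moment. Part (iii) follows from $EJ_j\le C$.

From now on $\langle f,g\rangle=\operatorname{Re}\sum_jJ_jf_j\bar g_j$, with norm $\|\cdot\|$.

**Lemma 2** *Let $1\le k\le2P$ and $N=\lceil k^{3/2}\rceil$. For large $T$, on $\Omega$, every $R\in\mathcal R_k$ satisfies $|R_j|\le Ck^3\|R\|/\bar\jmath$ for all $j$. For $k$ above a constant,*
$$\sum_{\bar\jmath\ge3N}|R_j|^2\le Ck^{1/2}(\log k)^2\|R\|^2 .$$

*Proof.* The spaces are nested, so we may assume that $k$ exceeds a constant.

Step 1) We need a simple bound in the spirit of Coppersmith and Rivlin (1992). Suppose $\deg V\le k$, and a set meets every subinterval of $[-1,1]$ of length $1/(C_0k)$, where $C_0$ is a large absolute constant. Then the set contains a point where $|V|\ge|V(0)|/2$.

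To see this, let $\tilde V(u)=V(u)(1-u^2)^k$ have maximum modulus $M\ge|V(0)|$ on $[-1,1]$. Then $|V|\le(4/3)^kM$ on $[-1/2,1/2]$, and so $|V|\le(16/3)^kM$ on $[-1,1]$ by Bernstein–Walsh. Hence $M$ is attained where $u^2<0.9$. Near that point $|\tilde V'|\le CkM$ by Bernstein's inequality, which proves the claim.

Step 2) By (ii), the nodes with $J_j\ge1/4$ meet every subinterval of $[-2w_N,2w_N]$ of length $Cw_N(\log N)/N$. At these nodes $|R|\le2\|R\|$. Step 1, applied to $u\mapsto R(w+uw_N)$, gives $|R(w)|\le4\|R\|$ for real $|w|\le w_N$.

Bernstein's inequality now yields $|R'|\le Ck\|R\|/w_N$ on $[-w_N/2,w_N/2]$. By Bernstein–Walsh this also holds on the segment from $0$ to $-\mathrm i$. Since $R(-\mathrm i)=0$ and $w_{2N}\le w_N/2$, we get $|R_j|\le CkN\|R\|/\bar\jmath$ for $\bar\jmath\ge2N$. For $\bar\jmath<2N$, (i) gives $|R_j|\le C\bar\jmath\,\|R\|$. This proves the first assertion.

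Step 3) For $3N\le j\le k^6$ and $j'$ as in (ii), the derivative bound gives
$$|R_j|^2\le8J_{j'}|R_{j'}|^2+C\,(kNj^{-2}\log k)^2\|R\|^2 .$$
Each $j'$ occurs at most $C\log k$ times, and $k^2/N\le k^{1/2}$. The indices $\bar\jmath>k^6$ contribute at most $C\|R\|^2$, by the first assertion. ∎

### The gain from unit roots

Define
$$S_k=\min_{R\in\mathcal R_k}\|1+R\|^2,\qquad G_k=S_0-S_k,\qquad\gamma_{n,T}=S_{n-1}-S_n .$$
Lemma 1(b) gives $S_0=T+O_p(\sqrt T)$. Lemma 2 gives
$$\sum_jJ_j|R_j|\prec\|R\|\quad(R\in\mathcal R_P),\qquad\text{hence}\qquad G_P=\sup_{R\in\mathcal R_P}\frac{\langle1,R\rangle^2}{\|R\|^2}\prec1.\tag{3}$$

**Lemma 3** *(a) For fixed $m$, $(\gamma_{n,T})_{n\le m}\Rightarrow(\gamma_n)_{n\le m}$.*

*(b) For every $\eta>0$,*
$$\lim_{k_1\to\infty}\limsup_T\Pr\Big(\max_{k_1\le k\le P}|G_k/k^2-1|>\eta\Big)=0 .$$

*(c) If $q\to\infty$ and $q\le P$, then $\gamma_{q,T}\to\infty$ in probability and*
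$$\max_{2\le i\le q}\frac{qi}{G_q-G_{q-i}}=O_p(1).$$

*Proof.* Step 1) *Orthogonal polynomials.* Let $\Pi_n(w)$ be the monic orthogonal polynomials for the symmetric measure with masses $J_j$ at $w_j$, and let $H_{n,T}=\|\Pi_n\|^2$. Their three-term recurrence shows that $\Pi_n(\mathrm i)=\mathrm i^ns_n$ with $s_n>0$. Put $u_n=\Pi_n/s_n$, $h_n=\|u_n\|^2$ and $1+\beta_n=s_{n+1}/s_n$. Then $\beta_0=0$, $u_0=1$, $u_1=w$, and
$$wu_n=(1+\beta_n)u_{n+1}+\beta_nu_{n-1},\qquad\frac{H_{n+1,T}}{H_{n,T}}=(1+\beta_n)\beta_{n+1},\qquad\frac{1+\beta_n}{h_n}=\frac{\beta_{n+1}}{h_{n+1}}.\tag{4}$$
The minimizer in the definition of $S_k$ is the normalized reproducing kernel $g=S_k\sum_{n\le k}\mathrm i^nu_n/h_n$, where $S_k^{-1}=\sum_{n\le k}h_n^{-1}$. Both sums telescope by (4), and we obtain
$$S_k=\frac{h_k}{1+\beta_k},\qquad\gamma_{k,T}=\frac{S_k}{\beta_k},\qquad|g(w)|^2=\frac{u_k(w)^2+u_{k+1}(w)^2}{1+w^2}\quad(w\text{ real}).\tag{5}$$

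Step 2) *Proof of (a).* By Lemma 1(c) and $EJ_j\le C$,
$$\sum_jJ_j(w_j/T)^r\Rightarrow\sum_{j\ne0}J^*_{|j|}(\pi j)^{-r},$$
jointly for even $r\ge2$. Odd moments vanish, and $S_0/T\to1$. So the Gram determinant of $1,w/T,\dots,(w/T)^n$, divided by $T$, converges to the Gram determinant of $u,\dots,u^n$ under the limiting weights. The latter is positive almost surely.

Taking ratios gives $H_{n,T}/T^{2n}\Rightarrow H_n$ for $n\ge1$. By (4), (5) and (3), $\beta_n/T\Rightarrow1/\gamma_n$, and (a) follows.

Step 3) *The flat minimizer.* In this step and the next, $g$ denotes the minimizer for the weights $J_j\equiv1$, with $1\le k\le2P$. We claim that
$$|g_j|\le C\quad(\bar\jmath\ge k),\qquad\sum_{\bar\jmath<k}|g_j|^2\le Ck.\tag{6}$$
For these weights, Proposition 1 and (5) give $\beta_n=(T-1-n)/(2n+1)$ for $n\ge1$. With $\alpha_n=(2n+1)/(T+n)$, the recurrence becomes
$$u_{n+1}+u_{n-1}=\alpha_nwu_n+\alpha_nu_{n-1}.$$
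If $w=w_j$ with $\bar\jmath\ge k$, then $|\alpha_nw|\le1$ for $n\le k$. The form $u_{n+1}^2+u_n^2-\alpha_nwu_nu_{n+1}$ is then comparable to $u_n^2+u_{n+1}^2$.

This form would be conserved if $\alpha_nw$ were constant and the term $\alpha_nu_{n-1}$ were absent. Hence each step multiplies it by at most $1+C|w|(\alpha_n-\alpha_{n-1})+C\alpha_n$. These factors have a bounded product, because $k^2\le T$. So $u_k^2+u_{k+1}^2\le C(1+w^2)$, which is the first claim.

For the second, (5) bounds the sum by $(h_k+h_{k+1})/w_k^2$, and $h_k+h_{k+1}\le CT^2/k$.

Step 4) *Proof of (b).* We have
$$G_k=\sum_j(1-|g_j|^2)+\sum_j(J_j-1)(1-|g_j|^2)+\sup_{R\in\mathcal R_k}\frac{\langle g,R\rangle^2}{\|R\|^2}.$$
The first term is $k^2+O(k)$ by Proposition 1, and by Pythagoras it equals $\sum_j|g_j-1|^2$. With (6) this gives $\sum_j(1-|g_j|^2)^2\le Ck^2$. So the second term has $L^2$ norm $O(k)$, by Lemma 1(b).

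For the third term, optimality of $g$ gives $\langle g,R\rangle=\sum_j(J_j-1)\operatorname{Re}(\bar g_jR_j)$. Split this sum at $\bar\jmath=3N$.

The square of the low part is at most $\|R\|^2\sum_{\bar\jmath<3N}(J_j+J_j^{-1})|g_j|^2$. By (2) and (6), the last sum has expectation at most $CN\log k$ on $\Omega$.

For the high part, take a nonrandom basis of $\mathcal R_k$ that is orthonormal for the norm $(\sum_{\bar\jmath\ge3N}|R_j|^2)^{1/2}$. By Lemma 1(b) and (6), the high part is a linear functional whose squared norm has expectation at most $Ck$. Lemma 2 converts this norm to $\|R\|$.

Altogether, for $k$ between a constant and $2P$,
$$E\big[|G_k-k^2|\,1_\Omega\big]\le Ck^{3/2}(\log k)^2 .$$
Apply Markov's inequality along a geometric grid of values of $k$ with ratio close to one. The probabilities are summable and $G_k$ is monotone, so (b) follows.

Step 5) *Proof of (c).* We first show that on $\Omega$
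$$H_{n+1,T}/H_{n,T}\le CT^2/n^2,\qquad1\le n\le P.\tag{7}$$
Let $\pi_n=\Pi_n/\|\Pi_n\|$. The left side is at most $\|w\pi_n\|^2$, and the nodes with $\bar\jmath>n/8$ contribute at most $CT^2/n^2$ to this. For $j\le n/8$, put
$$V(w)=\Big(\frac w{w_j}\Big)^{n-4j}\prod_{i\le2j,\ i\ne j}\frac{w^2-w_i^2}{w_j^2-w_i^2}.$$
This polynomial has degree $n-2$ and the parity of $\pi_n$. Orthogonality and Cauchy–Schwarz give
$$4J_j^2\pi_n(w_j)^2\le\sum_{\bar\imath>2j}J_iV(w_i)^2 .$$
For $i\le2j$, $i\ne j$, concavity of the sine yields
$$\frac{w_i^2}{|w_i^2-w_j^2|}\le\frac{w_i}{|w_i-w_j|}\le\frac{\sin(\pi j/T)}{\sin(\pi|i-j|/T)}\le\frac j{|i-j|}.$$
The product of these bounds is $(j^j/j!)^2\le e^{2j}$. For $|w|\le w_{2j}\le w_j/2$ we therefore have
$$|V(w)|\le|w/w_j|\,2^{-(n-4j-1)}e^{2j}\le2|w/w_j|\,(e/4)^{n/4}.$$
By (i) and (iii), $J_jw_j^2\pi_n(w_j)^2\le A^2j^2T^2(e/4)^{n/2}$. Summing over $j\le n/8$ proves (7).

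By (3), $S_P\ge T/2$ with probability tending to one. On this event and $\Omega$, relations (4), (5) and (7) give
$$\gamma_{n,T}\,\gamma_{n+1,T}\ge n^2/C,\qquad1\le n<P .$$
Part (b) implies $\gamma_{q-1,T}=G_{q-1}-G_{q-2}=o_p(q^2)$. Hence $\gamma_{q,T}\to\infty$.

Finally, $\gamma_{n,T}+\gamma_{n+1,T}\ge n/C$. For $i\ge2$, the sum $G_q-G_{q-i}$ contains at least $i/8$ disjoint pairs of this kind with $n\ge q/2$. This proves (c). ∎

### Locating the minima

Put $\theta=d-\delta$ and $v=|1-e^{\mathrm i\lambda}|^2\in[0,4]$. Write $|a_0(e^{\mathrm i\lambda})|^2=\omega(v)$, a positive polynomial of exact degree $p_0$. For $b_0=1$ the criterion is
$$Q=\sum_jJ_jF(\lambda_j),\qquad F=v^{-\theta}\,|a(e^{\mathrm i\lambda})|^2/\omega(v).\tag{8}$$
The true parameters give $Q=S_0$. Lemmas 4 and 5 concern the expression (8), with the $J_j$ of Lemma 1 for any $b_0$.

**Lemma 4** *With probability tending to one, the following holds for all $p\le P$, $\theta\in\mathbb R$ and $a\in\mathcal A_p$. If $Q\le S_0+\sqrt T$, then $p\ge p_0$, and $\theta$ is within $T^{-1/500}$ of $\{0,\dots,p-p_0\}$.*

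*Proof.* Reflecting a zero of $a$ out of the unit disc lowers $Q$. So we may assume that $a$ has no zeros in $|z|<1$. Then $\int\log F\,d\nu=0$, where $\nu$ is normalized Lebesgue measure on the circle.

Step 1) *$F$ is close to one on most of the circle.* By Lemma 1(b) and a dyadic decomposition, the sums of $J_j-1$ over intervals of indices are uniformly $O_\prec(\sqrt T)$.

The sign of $dF/dv$ is that of a polynomial of degree at most $p+p_0$. So each set $\{F>t\}$ is a union of $O(P)$ intervals, and
$$\sum_{j:F(\lambda_j)>t}J_j\ge T\nu\{F>t\}-O_\prec(\sqrt T).$$
Integrate over $0<t<M=T^{1/4}$ and put $F_M=\min(F,M)$. The hypothesis on $Q$ gives $\int F_M\,d\nu\le1+O_\prec(T^{-1/4})$.

In particular $\nu\{F>M\}\le2/M$. Factoring $a$ shows that $\|\log F\|_{L^2}\le C(P+|\theta|)$. By Cauchy–Schwarz,
$$Y:=\int\log^+(F/M)\,d\nu\le C(P+|\theta|)\,T^{-1/8}.$$
On the other hand,
$$|\theta|/C-CP\le\int|\log F|\,d\nu=2\int\log^+F\,d\nu\le4+2Y .$$
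Hence $|\theta|\le CP$, and
$$\int(F_M-1-\log F_M)\,d\nu=\int F_M\,d\nu-1+Y\prec T^{-1/8}.$$
Let $s=T^{-1/200}$, and call $v$ *regular* if $|F-1|\le s^8$. The irregular set has measure $\prec s^{25}s^{-16}=s^9$. So every subinterval of $[0,4]$ of length $s^8$ contains a regular point.

Step 2) *Splitting a Laurent polynomial.* Write $\theta=k+\rho$ with $k\in\mathbb Z$ and $|\rho|\le1/2$. Then
$$v^\rho\,\omega(v)F=v^{-k}|a|^2=\Lambda_+(v)+\Lambda_-(1/v),$$
where $\Lambda_\pm$ are polynomials of degree at most $n=\lceil CP\rceil$ and $\Lambda_-(0)=0$. Let $M_+=\max_{[0,4]}|\Lambda_+|$ and $M_-=\max_{[0,s^{-4}]}|\Lambda_-|$. Markov's inequality gives
$$|\Lambda_-(1/v)|\le2n^2s^4M_-/v,\qquad v\ge s^4 .$$
It also shows that a polynomial of degree $n$ on an interval of length $L$ reaches half its maximum modulus on any set that comes within $L/(4n^2)$ of every point.

Apply this to $\Lambda_+$ with the regular points $v\ge1/(2n^2)$, where $v^\rho\omega F\le Cn$. Apply it to $\Lambda_-$ with the reciprocals of the regular points $v\ge s^4$, whose gaps are $O(1)$ and where $v^\rho\omega F\le Cs^{-2}$. We obtain
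$$M_+\le Cn+8n^4s^4M_-,\qquad M_-\le Cs^{-2}+2M_+ .$$
Thus $M_+\le Cn$ and $M_-\le Cs^{-2}$. Consequently,
$$|\Lambda_+(v)-v^\rho\omega(v)|\le Cn^2s\qquad\text{for regular }v\ge s.\tag{9}$$

Step 3) *Conclusion.* Take regular points within $s^8$ above $s$ and above $2s$. At both, $\Lambda_+(v)=\Lambda_+(0)+O(n^3s)$ by Markov's inequality, and $v^\rho\ge s^{1/2}$. So (9) gives
$$\Lambda_+(0)=v^\rho\,\omega(0)\,\big(1+O(n^3s^{1/2})\big)$$
at both points. Comparing the two yields $|\rho|\le Cn^3s^{1/2}\le T^{-1/500}$.

It follows that $\Lambda_+(0)=\omega(0)+o(1)\ne0$, which forces $k\ge0$. By (9), $\Lambda_+-\omega$ also tends to zero uniformly on the regular points of $[1,4]$. A divided difference at $p_0+1$ well separated regular points shows that $\deg\Lambda_+\ge p_0$. Since $\deg\Lambda_+\le p-k$, we get $k\le p-p_0$. ∎

### Comparing the minima

Apply Gram–Schmidt, for the norm $|\cdot|_2$, to the sequence
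$$z/a_0,\ \dots,\ z^{p_0}/a_0,\ \ \ell,\ \ z^{p_0+1}/a_0,\ \dots,\ z^P/a_0 .$$
Call the result $\varphi_{-p_0},\dots,\varphi_{P-p_0}$, so that $\varphi_0$ comes from $\ell$. Put
$$Z_{i,T}=T^{-1/2}\sum_j(|e_j|^2-1)\operatorname{Re}\varphi_i(z_j),\qquad X_r=\sum_{i=-p_0}^rZ_{i,T}^2 .$$
Let $Q_{p,k}$ be the minimum of (8) over $a\in\mathcal A_p$ and $\theta=k+\rho$ with $|\rho|\le T^{-1/500}$.

**Lemma 5** *(a) There is $\kappa'>0$ such that, uniformly in $p_0\le p\le P$ and $0\le k\le p-p_0$,*
$$Q_{p,k}=S_0-G_k-X_{p-p_0-k}+O_\prec(T^{-\kappa'}).$$
*For $k=p-p_0$, the minimizer satisfies $\sqrt T\rho=-Z_{0,T}/\varsigma+o_p(1)$.*

*(b) $EZ_{i,T}^2\le C$. Any fixed number of the $Z_{i,T}$, with distinct indices that may depend on $T$, are asymptotically iid $N(0,1)$ and independent of the limits in Lemma 3(a).*

*Proof.* Step 1) *Parametrization.* For $0\le k\le p-p_0$,
$$\Big\{\frac a{a_0(1-z)^k}:a\in\mathcal A_p\Big\}=1+\mathcal B_{p-k}+\mathcal R_k .$$
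Indeed, the right side is contained in the left. Both have dimension $p$, because nonzero elements of $\mathcal R_k$ have a pole at $1$. Hence, with $B\in\mathcal B_{p-k}$ and $R\in\mathcal R_k$,
$$Q=\sum_jJ_j\,e^{2\rho\operatorname{Re}\ell(z_j)}\,|1+B(z_j)+R_j|^2 .$$

Let $f=\rho\ell+B$. For $n>P$, the $n$-th Taylor coefficient of $a_0f$ is $\rho\,(a_0(1)/n+O(n^{-2}))$. So $|\rho|\le CP|f|_2$, and the coefficients of $a_0B$ are $O(P|f|_2)$ as well. Since $|\ell(z_j)|\le C\log T$, this gives $|\rho|+\max_j|B(z_j)|\prec|f|_2$ and $\max_j|\varphi_i(z_j)|\prec1$.

The functions $\ell$ and $z^i/a_0$, and their pairwise products with or without conjugation, have total variation $\prec1$ on $[\lambda_1,2\pi-\lambda_1]$. Their absolute integrals over the remaining arc are $\prec1/T$. So their sums over the nodes equal $T$ times their $\nu$-integrals, up to $O_\prec(1)$. By Lemma 1(b) and a union bound, the sums weighted by $J_j$ do so up to $O_\prec(\sqrt T)$.

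Step 2) *Expansion.* At the nodes,
$$e^{2\rho\operatorname{Re}\ell}|1+B|^2=1+2\operatorname{Re}f+\big[\,|f|^2+\operatorname{Re}(\rho^2\ell^2+2\rho\ell B)\big]+O_\prec(|\rho|\,|f|_2^2).$$
The bracket has integral $|f|_2^2$. Its weighted sum is therefore $T|f|_2^2+O_\prec(\sqrt T|f|_2^2)$.

Let $\mathbf f$ be the coordinate vector of $f$ in the basis $\varphi_i$, $i\le p-p_0-k$, and let $\mathbf Z$ be the corresponding vector of the $Z_{i,T}$. As $\int\varphi_i\,d\nu=0$, Step 1 and the first bound in Lemma 1(b) give
$$\sum_jJ_j\operatorname{Re}f(z_j)=\sqrt T\,\mathbf f'\mathbf Z+O_\prec(T^{(1-\kappa)/2}|f|_2).$$
By (3), the terms involving $R$ sum to
$$2\langle1,R\rangle+\|R\|^2+O_\prec\big(|f|_2\|R\|+|\rho|\,\|R\|^2\big).$$

Let $R^*$ attain $S_k$, so that $\|R^*\|^2=G_k\prec1$. Also $|\mathbf Z|^2=X_{p-p_0-k}\prec1$. Put $\Psi=|\sqrt T\mathbf f+\mathbf Z|^2+\|R-R^*\|^2$. Completing the squares gives, for some $\kappa'>0$,
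$$Q=S_0-G_k-X_{p-p_0-k}+\Psi+O_\prec\big(T^{-\kappa'}(1+\Psi)\big).$$
The point with $\Psi=0$ has $|\rho|\prec T^{-1/2}$, so it is admissible. This gives the value of $Q_{p,k}$, and shows that $\Psi=o_p(1)$ at the minimizer. For $k=p-p_0$, the coordinate of $f$ along $\varphi_0$ is $\varsigma\rho$. This proves (a).

Step 3) *Proof of (b).* Each $Z_{i,T}$ is a sum over the independent variables $|e_j|^2-1$, $j\le T/2$, with weights $\prec T^{-1/2}$. By Step 1, the covariances are uniformly
$$2\int\operatorname{Re}\varphi_i\operatorname{Re}\varphi_l\,d\nu+o(1)=1_{\{i=l\}}+o(1).$$
Lyapunov's theorem gives joint normality.

By Lemma 1(c), each fixed $U_j$ can be approximated arbitrarily well in mean square by a combination of finitely many $e_l$, including $l=0$. Deleting the corresponding terms changes $Z_{i,T}$ by $o_p(1)$ and makes it independent of these $e_l$. Asymptotic independence follows. ∎

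### Proof of Proposition 2

By Lemma 4, with probability tending to one $\hat d_p$ lies within $T^{-1/500}$ of $d-k$, where $k$ minimizes $Q_{p,k}$ over $\{0,\dots,m\}$. With $q=p-p_0$, Lemma 5(a) gives
$$Q_{p,0}-Q_{p,k}=\sum_{n=1}^k\big(\gamma_{n,T}-Z_{q+1-n,T}^2\big)+o_p(1).$$
Lemmas 3(a) and 5(b) give the joint limit of these differences. Ties in the limit have probability zero, so $\hat d_p\Rightarrow d-K_m$. For $m\ge1$ we have $\Pr(K_m\ge1)\ge\Pr(Z_1^2<\gamma_1)>0$.

Multiplying the optimal polynomial for $H_n$ by its argument shows that $H_{n+1}\le H_n/\pi^2$. Hence $\gamma_n+\gamma_{n+1}\ge2\pi$. The event $K_m=0$ thus implies $\sum_{n\le m}Z_n^2\ge2\pi\lfloor m/2\rfloor$.

For $d=0$ the $J_j^*$ are iid standard exponential. Then $H_1=2\sum_{j\ge1}J_j^*/(\pi j)^2$ is a sum of independent exponentials with rates $\pi^2j^2/2$, so
$$\Pr(H_1>x)=2\sum_{j\ge1}(-1)^{j-1}e^{-\pi^2j^2x/2}.$$
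We use $E\exp(-b^2/(2Z_1^2))=e^{-b}$ for $b>0$, and obtain
$$\Pr(K_1=0)=\Pr(H_1>Z_1^{-2})=2\sum_{j\ge1}(-1)^{j-1}e^{-\pi j}=\frac2{e^\pi+1}=1-\tanh\frac\pi2 .\qquad∎$$

### Proof of Proposition 3

Let $q=p-p_0$. Uniformly in $1\le i\le q$, Lemma 5(a) gives
$$Q_{p,q-i}-Q_{p,q}=G_q-G_{q-i}-\sum_{l=1}^iZ_{l,T}^2+o_p(1).$$
For $i=1$ this tends to infinity, by Lemma 3(c). For $i\ge2$, use the second part of Lemma 3(c) together with
$$\max_{i\le q}\frac1i\sum_{l=1}^iZ_{l,T}^2\le\sum_{l=1}^q\frac{Z_{l,T}^2}l=O_p(\log q).\tag{10}$$
It follows that the minimum of the differences over all $i\ge1$ tends to infinity in probability.

By Lemma 4, the global minimizer then belongs to $k=q$. Lemma 5(a) gives $\sqrt T(\hat d_p+q-d)=Z_{0,T}/\varsigma+o_p(1)$. The same expansion holds for $p=p_0$ and $k=0$. ∎

### Proof of Proposition 4

Now $Q(\delta,a)$ equals (8) evaluated at the polynomial $ab_0$, and we enlarge $P$ by $\deg b_0$. Choose $A_1$ so that the Taylor polynomial $a^{(r)}$ of $a_0/b_0$ of degree $r=\lceil A_1\log T\rceil$ satisfies $|a^{(r)}b_0/a_0-1|\le1/T$ on the unit circle. Choose $A_0$ so that $p\ge2r$.

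Take $\delta=d-(p-r)$, and multiply $a^{(r)}$ by the polynomial in $\mathcal A_{p-r}$ that attains $S_{p-r}$. This shows that
$$Q_p\le(1+1/T)^2S_{p-r}=S_0-G_{p-r}+O_p(1).$$
By Lemma 4, $\hat d_p=d-k+o_p(1)$ for an integer $k\ge0$. By Lemma 5, $Q_p\ge S_0-G_k-O_p(p)$. Hence $G_k\ge G_{p-r}-O_p(p)$. Lemma 3(b) and monotonicity yield $k\ge(p-r)(1-o_p(1))$, and $p-r\ge p/2$. ∎

### Proof of Proposition 5

For $p<p_0$, Lemma 4 gives $Q_p\ge S_0+\sqrt T$. Since $C_T\le T^{1/4}$, these orders are selected with probability tending to zero.

Let $q=P-p_0$. For $p\ge p_0$, expand the logarithm using Lemmas 4 and 5. The selected order is $\hat p=p_0+k+r$, and $\hat d_{\hat p}=d-k+o_p(1)$, where $(k,r)$ maximizes
$$\Upsilon(k,r)=G_k+\sum_{l=1}^rZ_{l,T}^2-C_T(k+r),\qquad k,r\ge0,\quad k+r\le q,$$
up to a uniform $o_p(1)$ error.

(a) For $i\ge1$ and $r\le i$,
$$\Upsilon(q,0)-\Upsilon(q-i,r)\ge G_q-G_{q-i}-\sum_{l=1}^iZ_{l,T}^2-C_Ti .$$
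As in the proof of Proposition 3, this tends to infinity uniformly in $i$.

(b) By Lemma 3, $\max_{k\le q}|G_k-k^2|=o_p(q^2)$. Also $\sum_{l\le q}Z_{l,T}^2=O_p(q)$. Comparing the maximizer with $(q,0)$ gives, for $t=k/q$,
$$(1-t)(1+t-C_T/q)\le o_p(1).$$
The second factor is bounded away from zero, so $t\to1$.

(c) Choose $\eta>0$ with $(1+\eta)P\le(1-\eta)C_T$ for large $T$. By Lemma 3(b), with probability arbitrarily close to one, $G_k\le(1+\eta)k^2\le(1-\eta)C_Tk$ for $k_1\le k\le q$. For $1\le k<k_1$ the bound $G_k\le(1-\eta)C_Tk$ also holds, because $G_{k_1}=O_p(1)$ and $C_T\to\infty$.

By (10), $\sum_{l\le r}Z_{l,T}^2\le(1-\eta)C_Tr$ for all $r\le q$, with probability tending to one. Hence $\Upsilon(k,r)\le-\eta C_T(k+r)$, while $\Upsilon(0,0)=0$. So $\hat p=p_0$ with probability tending to one, and efficiency follows from Lemma 5. ∎
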